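# Discovery of Conservation Laws and Hidden Particles Through a Detector With Small Unknown Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Smith Normal Form of a reaction matrix reveals the conservation laws that govern the reactions and the hidden particles that these laws require. The method needs error-free data, since one misrecorded event can erase a law. We show how to carry out the discovery on uncleaned events. Each event has $k$ particle slots. An unknown detector misreads each slot independently with probability at most $\delta\le c/k$, where $c$ is an absolute constant. The learner has only upper bounds on the individual error probabilities, summing to at most $\delta$ for each kind of particle. Our algorithm finds a signed linear correction of the data after which every true law, including those that involve hidden particles, holds up to total weight $O(\varepsilon)$. Its run-time is polynomial in $k$, $1/\varepsilon$ and the numbers of particles and true reactions. The laws and the reaction rates are arbitrary, and true reactions may be far rarer than the fakes produced by the detector. The true model is recovered exactly if it is generated by reactions that have rate at least of order $\varepsilon$, and a share at least of order $k\delta$ among reactions with the same pattern of quantum numbers. If no two true events differ in a single slot, neither the individual bounds nor the share condition is needed. The orders $1/k$ and $k\delta$ in these guarantees are optimal.

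## 1 Introduction: Conservation Laws and Detector Errors

Schulte [2009] divides the analysis of accelerator data into two stages. The first turns detector readings into a list of established reactions. The second searches for conserved quantities and hidden particles that explain the list. For the second stage he proposes the *maximally strict* model, which permits the listed reactions and as few others as possible, and he shows that the Smith Normal Form determines whether this model needs hidden particles.

This division asks a great deal of the first stage. A maximally strict model permits every integer combination of the listed reactions, so one false entry can destroy it. Discarding rare events does not help, because a misreading of a common reaction may be more frequent than a rare true reaction. The usual remedy is to correct the data with a calibrated detector response. This paper asks whether the laws can be found when the laws and the response are *both* unknown.

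**Task Description and Approach.** The input is a sample of recorded events in which particles may have been lost or misidentified. We represent distributions of events as polynomials, so that a detector becomes a linear change of variables. A single misreading either preserves all quantum numbers or produces a forbidden event. Hence the $\ell_1$-norm of the corrected data splits, to first order, into a part that measures violations of the laws and a part that is irrelevant to them. We show that a sequence of linear programs removes the first part, although the algorithm does not know which part is which.

**Evaluation.** Our evaluation is mathematical. We prove a worst-case guarantee under the assumptions in the abstract, and we give examples of indistinguishable data that show the limits of any such guarantee.

**Related Work.** The matrix framework for discovery is due to Valdés-Pérez *et al.* [1993], and maximally strict hidden particle models to Schulte [2009]. Helmbold *et al.* [1992] learn integer lattices from error-free examples. In particle physics, correcting for the detector is called unfolding, and the response is normally obtained from simulation (e.g., [Vischia, 2020]).

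The closest results in learning theory concern recovering a sparse distribution on bit strings from independently flipped bits. This takes polynomial time for known flip rates [De *et al.*, 2016], and Lovett and Zhang [2017] give a quasi-polynomial algorithm for unknown rates. These algorithms tolerate much more noise than ours. Our setting has a full unknown confusion matrix and an arbitrary background, and in general neither the matrix nor the distribution is identifiable.

We borrow several ideas. Dictionary learning uses $\ell_1$-minimization to undo an unknown linear map, with guarantees for random coefficients [Gribonval and Schnass, 2010]. Supports with no two elements differing in one position are called *free* in invariant theory, where it is known that off-diagonal infinitesimal changes of basis move a tensor off such a support [Franz, 2002]. Simulating a signed channel by weighted sampling is standard in quantum error mitigation [Temme *et al.*, 2017]. Section 5.2 adapts the use of a symmetry Lie algebra to find a hidden basis [Kayal, 2012; Brooksbank *et al.*, 2024].

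**Contributions.**

1. A polynomial-time algorithm that restores all conservation laws in data from an unknown detector with independent errors of rate at most $c/k$. It needs either upper bounds on the individual error probabilities or a separation condition on the true events. It involves no genericity assumption and no condition number.
2. Impossibility results for larger error rates, for reactions with a smaller share, and for the case where both the bounds and the separation condition are absent.
3. An identifiability theorem for large errors. It assumes the exact distribution, one invertible response for reagents and products that creates no particles, and a conserved quantity with distinct nonzero values.

**Paper Organization.** Section 2 fixes notation and Section 3 defines the learning problem. Section 4 presents the main theorem and the algorithm. Section 5 examines the assumptions. The longer proofs are in the appendix.

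## 2 Algebraic Background and Notation

A **reaction vector** $r\in\mathbb Z^n$ lists, for each of $n$ detectable particles, its count among the reagents minus its count among the products. A **model** consists of integer matrices $Q$ and $Q_h$, which assign quantum numbers to the detectable and the hidden particles. It **permits** $r$ if $Qr+Q_hu=0$ for some integer vector $u$.

**Theorem 1 (cf. [Schulte, 2009])** *For any finite list of reaction vectors, one can compute in polynomial time a model that permits exactly their integer span. Hidden particles are needed for this if and only if the Smith Normal Form of the list has an entry other than 0 or 1.*

To see the construction, let the vectors be the rows of $R$. Compute a Smith decomposition $ARB$ [Kannan and Bachem, 1979], and pad its diagonal with zeros to obtain $\sigma_1,\dots,\sigma_n$. A row vector $r$ lies in the integer span iff $(rB)_i\in\sigma_i\mathbb Z$ for all $i$. Each $\sigma_i=0$ gives an ordinary law. Each $\sigma_i>1$ gives a law with a hidden particle of value $\sigma_i$. The discovery problem is therefore to find the integer span of the true reactions.

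We work with real homogeneous polynomials of degree $k$ in variables $z_s$. A multiset $x$ of $k$ indices is identified with its monomial, and $P(x)$ is the coefficient of that monomial in $P$. The **weight** of $P$ on a set $C$ of monomials is $|P|_C=\sum_{x\in C}|P(x)|$. The total weight is $|P|$. For square matrices $A$ and $X$ define

$$(P\circ A)(z)=P(Az),\qquad D_XP=\sum_{s,t}X_{st}\,z_t\,\frac{\partial P}{\partial z_s}.$$

Then $(P\circ A)\circ B=P\circ(AB)$. The chain rule gives, for invertible $B$,

$$P\circ e^X=\sum_{j\ge0}\frac{D_X^jP}{j!},\qquad D_X(P\circ B)=(D_{BXB^{-1}}P)\circ B.\tag{1}$$

Let $\|X\|_\infty=\max_s\sum_t|X_{st}|$ and $u=k\|X\|_\infty$. When $(I+X)z$ is substituted into a monomial, the terms of order $j$ in $X$ have weight at most $u^j/j!$. So for $u\le1$,

$$|D_XP|\le u|P|,\qquad |P\circ(I+X)-P-D_XP|\le u^2|P|.\tag{2}$$

All constants implied by $O(\cdot)$ are absolute. In an equation between polynomials, $O(a)$ denotes a polynomial of weight $O(a)$.

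## 3 Learning Hidden Particle Models From Recorded Events

Add a **blank** $0$ to the particles $1,\dots,n$. A **symbol** is a particle or blank together with a side, incoming or outgoing. There are $N=2n+2$ symbols. Put $v_s=e_i$ if $s$ is incoming particle $i$, put $v_s=-e_i$ if it is outgoing particle $i$, and put $v_s=0$ for blanks. An **event** is a multiset $x$ of $k$ symbols. Its reaction vector is $r(x)=\sum_{s\in x}v_s$. Two distinct events are **neighbors** if replacing one symbol turns one into the other.

A **source** is a probability distribution $F$ on events, all with the same number of incoming symbols. Padding with blanks achieves this. The events with positive **rate** $F(x)$ are the **true events**. We write $L$ for the integer span of their reaction vectors. A model that permits exactly $L$ is a **true model**.

A **detector** is an $N\times N$ stochastic matrix $M$. It records each symbol $s$ of an event as $t$ with probability $M_{st}$, independently of the other symbols. This covers lost, misidentified and spurious particles. The recorded distribution is $F\circ M$. The detector has **error at most $\delta$** if $M_{ss}\ge1-\delta$ for all $s$.

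**Definition 2** *Fix $m\ge1$ and $0<\delta,\varepsilon<1$. An **explanation** of a distribution $G$ on events consists of a source $F$ with at most $m$ true events and a detector $M$ with error at most $\delta$, such that $|G-F\circ M|\le\varepsilon$. We consider two settings, each with one further requirement.*

*(A) The learner is given a nonnegative table $U$ with row sums at most $\delta$, and $M_{st}\le U_{st}$ for $s\ne t$.*

*(B) No table is given, and no two true events are neighbors.*

The tolerance $\varepsilon$ allows an arbitrary background. Setting (A) places no further restriction on the source. The requirement in (B) holds whenever $L$ contains none of the vectors $e_i$ and $e_i-e_j$ with $i\ne j$.

In setting (A), call two symbols **equivalent**, $s\sim t$, if they are on the same side and $v_s-v_t\in L$. Equivalent particles have the same quantum numbers, up to those of hidden particles. The learner does not know this relation. In setting (B), let $\sim$ be equality.

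The **type** $\tau(x)$ of an event is the multiset of the equivalence classes of its symbols, and $F(\tau)$ is the total rate of type $\tau$. An event is **allowed** if it has the type of a true event, and **forbidden** otherwise. Every allowed event has $r(x)\in L$. So every event that violates a true law is forbidden.

**Lemma 3** *Replace one symbol $s$ of an allowed event by $t$. If $s\sim t$, the type is unchanged. Otherwise the result is forbidden.*

*Proof.* The first claim is immediate, and so is the second in setting (B). In setting (A), suppose that both events are allowed. They have equally many incoming symbols, so $s$ and $t$ are on the same side. Both reaction vectors lie in $L$, so $v_s-v_t\in L$. Hence $s\sim t$. ∎

**Example.** Let the true reactions be $a\to b$ with rate $1-p$ and $a'\to b'$ with rate $p$. Let the detector read $a$ as $a'$ and $b$ as $b'$, each with probability $\delta$. The fakes $a'\to b$ and $a\to b'$ then have frequency about $\delta$. If $p\ll\delta^2$, the recorded frequency of $a'\to b'$ is about $\delta^2$, and nearly all of it comes from double errors. Any frequency threshold that admits this true reaction also admits the fakes, and so loses the law that separates the two families.

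## 4 Computing Maximally Strict Models Without Calibration

The next theorem is our main result.

**Theorem 4** *There are absolute constants $K\ge1$ and $0<c\le1/K$ with the following property. Let $k\delta\le c$, in either setting (A) or setting (B). Given independent samples from $G$, Algorithm 1 runs in time polynomial in $n$, $k$, $m$, $1/\varepsilon$, $\log(1/\beta)$ and the length of its numerical inputs. It returns a matrix $Z$ with $\|Z\|_\infty\le K\delta$ and a list $\hat S$ of events. With probability at least $1-\beta$, the following hold for every explanation $(F,M)$ of $G$ simultaneously.*

1. *The corrected data $G\circ(I+Z)$ have weight at most $K\varepsilon$ on the forbidden events.*
2. *Every event in $\hat S$ is allowed.*
3. *$\hat S$ contains every **prominent** event, meaning every $x$ with*
$$F(x)\ge K\varepsilon\quad\text{and}\quad F(x)\ge Kk\delta\,F(\tau(x)).$$
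4. *If all true events have rate at least $K\varepsilon$, then $\hat S$ contains a true event of each type that has positive rate.*

The parameters $\varepsilon$ and $\delta$ are independent, so a prominent event may be arbitrarily rarer than the fakes. It competes only with events of its own type. The theorem does not estimate the detector, which is impossible in general. For instance, if $a\to b$ and $a\to b'$ have equal rates, symmetric confusion of $b$ and $b'$ leaves no trace.

**Corollary 5** *Under the hypotheses of Theorem 4, each of the following holds with probability at least $1-\beta$.*

1. *If the reaction vectors of the prominent events generate $L$, then Theorem 1 applied to $\hat S$ yields a true model. In setting (B), if all true rates are at least $K\varepsilon$, then $\hat S$ is exactly the set of true events.*
2. *With no condition on the rates, and with run-time polynomial also in $N^k$, one can compute a model that is at least as strict as the true model of every explanation. The events that this model rules out have weight at most $3KN^k\varepsilon$ in the corrected data.*

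*Proof.* The first claim follows from parts 2 and 3 of the theorem. In setting (B), the second condition for prominence is automatic because $F(\tau(x))=F(x)$ and $Kk\delta\le1$.

For the second claim, run the algorithm with failure probability $\beta/2$. Then estimate every coefficient of $G\circ(I+Z)$ to within $K\varepsilon$, with failure probability $\beta/2$, by the sampling procedure described below. Apply Theorem 1 to the events whose estimate exceeds $2K\varepsilon$ in absolute value. By part 1 of the theorem, these events are allowed in every explanation. Each of the at most $N^k$ other events has weight at most $3K\varepsilon$. ∎

The second claim extends maximal strictness to noisy data. Different explanations may use different detectors to protect different laws, yet one correction restores all these laws at once. The correction and the corrected data may have negative entries.

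**The Blind Correction Algorithm.** The algorithm confines its corrections to a ball in a norm suited to the setting. In setting (A), let $\mathbf 1$ be the all-ones matrix and define

$$V=\frac13\Big(\frac U\delta+I+\frac{\mathbf 1}N\Big),\qquad W=\sum_{j=1}^{3N}\frac{V^j}{j^2},\qquad \|X\|=14\max_{s,t}\frac{|X_{st}|}{W_{st}}.$$

In setting (B), define

$$\|X\|=4\max\Big(\max_s|X_{ss}|,\ \max_s\sum_{t\ne s}|X_{st}|\Big).$$

Put $d=42\delta$. For a set $C$ of events, let $C^+$ consist of $C$ and all its neighbors, and let $C^{++}=(C^+)^+$.

---

**Algorithm 1** Blind Correction

*Input:* samples from $G$, the parameters $n,k,m,\delta,\varepsilon,\beta$, and in setting (A) the table $U$.

*Calls:* $\mathit{estimate}(Z)$, which returns a polynomial $\hat H$ supported on $C^{++}$ with $|\hat H-G\circ(I+Z)|_{C^{++}}\le\varepsilon$.

*Output:* a correction $Z$, a list $\hat S$, and a model.

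1. Let $C$ be the set of events seen in $\lceil(m/\varepsilon)\ln(2m/(\varepsilon\beta))\rceil$ samples. Set $Z:=0$.
2. Repeat $\lceil(2/\varepsilon)\ln(1/\varepsilon)\rceil$ times:
   - Set $\hat H:=\mathit{estimate}(Z)$.
   - Find $Y$ minimizing $|\hat H+D_Y\hat H|_{C^+}$ subject to $\|Z+Y\|\le2d$.
   - Set $Z:=(I+Z)(I+\varepsilon Y)-I$, rounded with an error of norm at most $d\varepsilon^2$.
3. Set $\hat H:=\mathit{estimate}(Z)$ and $\hat S:=\{x\in C:\hat H(x)\ge K\varepsilon/2\}$.
4. Return $Z$, $\hat S$, and the model that Theorem 1 gives for $\hat S$.

---

We say that **sampling succeeds** if $C$ contains every event with $G(x)\ge\varepsilon/m$ and every call to $\mathit{estimate}$ meets its specification. This condition refers only to $G$, which is why the guarantee covers all explanations at once.

The matrices $Z$ need not converge, because the linear program may keep moving weight between equivalent symbols. The loop invariant shows that the forbidden weight contracts regardless.

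**Proposition 6 (Loop Invariant of Algorithm 1)** *Let $k\delta$ be below a suitable absolute constant, and suppose that sampling succeeds. Fix an explanation $(F,M)$, and let $F_0$ be the restriction of $F$ to $C$. Let $\rho(Z)$ be the weight of $F_0\circ(M(I+Z))$ on the forbidden events. If a pass through the loop starts with $\|Z\|\le4d$ and ends with $Z'$, then*

$$\|Z'\|\le4d\qquad\text{and}\qquad\rho(Z')\le(1-\varepsilon/2)\rho(Z)+O(\varepsilon^2).$$

**Run-time Analysis.** At most $m/\varepsilon$ events have $G(x)\ge\varepsilon/m$. By a union bound, Step 1 misses one of them with probability at most $\beta/2$. The set $C^{++}$ has at most $(1+kN)^2$ times as many elements as $C$.

To implement $\mathit{estimate}$, put $a_s=\sum_t|(I+Z)_{st}|$ and draw a fresh event from $G$. Replace each symbol $s$ independently by $t$ with probability $|(I+Z)_{st}|/a_s$. Give the result a score equal to the product of the $k$ factors $a_s\operatorname{sign}((I+Z)_{st})$. The expected score received by an event $x$ is exactly its coefficient in $G\circ(I+Z)$. Scores are bounded in absolute value by $(1+4d)^k\le2$. By Hoeffding's inequality, polynomially many samples make all calls accurate with probability at least $1-\beta/2$.

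The minimization is a linear program of polynomial size, and $Y=-Z$ is feasible. Rounding entries to precision $d\varepsilon^2/(42N)$ suffices for both norms and keeps all bit lengths polynomial. This proves the run-time claim and shows that sampling succeeds with probability at least $1-\beta$.

## 5 Evaluation of the Assumptions

### 5.1 Impossibility Results

**Proposition 7**

1. *In setting (A), the factor $Kk\delta$ in the definition of prominence cannot be replaced by $k\delta/2$, for any algorithm.*
2. *For every $\varepsilon$ there is $K_\varepsilon$ such that, if $K_\varepsilon/k\le\delta\le1/2$, some distribution has two explanations in setting (B) of which exactly one needs a hidden particle. They use the same detector, and all their rates are at least $1/2$.*
3. *For all large $k$ divisible by 8, there are two sources satisfying (B), with different sets of true events, and two detectors with error $O(1/k)$, that give exactly the same recorded distribution.*
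4. *Suppose that neither a table nor (B) is available, and define types as in (A). For any $\delta\le1/2$, no algorithm achieves parts 2 and 4 of Theorem 4 with probability $1/2$ on all inputs, even for $k=2$.*

*Proof.* In the first three parts all symbols are outgoing. The variables $a,b$ stand for particles and $o$ for the blank.

(1) The source $a^k$, with a detector that reads $a$ as $b$ with probability $\delta$, produces $((1-\delta)a+\delta b)^k$. This distribution is also explained by itself and a perfect detector. Both detectors obey the table with $U_{ab}=\delta$. In the second explanation all true events have one type, and $a^{k-1}b$ has rate at least $k\delta/2$ when $k\delta\le1/2$. For small $\varepsilon$ it would have to be listed. In the first explanation it is forbidden.

(2) Let $j$ be the odd number in $\{k-3,k-2\}$. Compare

$$F=a^jo^{k-j}\qquad\text{and}\qquad F'=\tfrac12\big(a^jo^{k-j}+a^{j+2}o^{k-j-2}\big).$$

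Their integer spans are $j\mathbb Z$ and $\mathbb Z$, so for $j\ge3$ only $F$ needs a hidden particle. Let the detector lose $a$ with probability $\delta$. Under $F$, the recorded number of particles is binomial. This distribution is unimodal with largest probability $O(1/\sqrt{k\delta})$, so shifting it by at most two changes it by weight $O(1/\sqrt{k\delta})$. Hence $|F\circ M-F'\circ M|\le\varepsilon$ once $k\delta$ is large enough.

(3) Put $\theta_j=\binom{k/2}{j}/\binom{k}{2j}$. Since $\theta_{j+1}/\theta_j=(2j+1)/(k-2j-1)$, this sequence has a unique minimum $\theta$, at the even index $j=k/4$. Let

$$P_\pm=(a^2+b^2)^{k/2}\pm\theta\operatorname{Re}(a+ib)^k.$$

Only the monomials $a^{k-2j}b^{2j}$ occur, with coefficients $\binom k{2j}(\theta_j\pm(-1)^j\theta)$. All these coefficients are positive, except that $a^{k/2}b^{k/2}$ is missing from $P_-$.

Rotation $R$ by $\pi/k$ satisfies $P_-\circ R=P_+$. Let $\Delta$ be the diagonal matrix of the row sums of $R$, which are positive, and let $T=\Delta^{-1}R$. Then $T$ has row sums 1 and differs from $I$ by $O(1/k)$. Normalize $P_-\circ\Delta$ and $P_+$ to distributions $F$ and $F'$, so that $F'=F\circ T$. Let $M'$ exchange $a$ and $b$ with probability $\gamma/k$. For a large enough constant $\gamma$, the matrix $M=TM'$ is stochastic with error $O(1/k)$. Finally, $F\circ M=F'\circ M'$.

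(4) Let $h=\lceil1/\delta\rceil$, and take particles $a_i$ and $b_{ij}$ for $1\le i,j\le h$. Choose indices $j(i)$ independently and uniformly. Let the source be uniform on the reactions $a_i\to b_{ij}$ with $j\ne j(i)$. Let the detector read each such $b_{ij}$ as $b_{i,j(i)}$ with probability $1/h$. The recorded distribution is uniform on all $h^2$ reactions, so it reveals nothing about the indices. For small $\varepsilon$, a correct list must contain some reaction $a_i\to b_{ij}$ for each $i$, and must omit $a_i\to b_{i,j(i)}$. This has probability at most $(1-1/h)^h<1/2$. ∎

### 5.2 Discussion: Large Errors

In the third example the particles are distinguished only by laws that involve hidden particles. If an ordinary law distinguishes them, the exact recorded distribution determines the reactions even through a very poor detector.

**Theorem 8** *Consider sources that conserve, without hidden particles, a quantity with distinct nonzero values on the $n$ particles. Consider detectors that act on the two sides separately by the same invertible matrix and always record a blank as a blank. Within this class, $F\circ M$ determines the true events up to a renaming of the particles. It therefore determines the true model, including its need for hidden particles, up to the same renaming.*

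Theorem 8 concerns identifiability only. We claim no sample bound for it.

## 6 Conclusion and Future Work

Conservation laws and hidden particles can be discovered without first establishing an error-free list of reactions. For independent errors of rate at most $c/k$, and given either a table of bounds or separated true events, linear programming restores the laws up to any prescribed weight above the background. The Smith decomposition then yields a true model whenever the prominent reactions generate it.

Three questions remain. (1) We have not optimized the constants or tested the algorithm on accelerator data. (2) Part 2 of Proposition 7 uses the background tolerance, and the sources in part 3 have the same laws. We do not know whether the exact distribution determines the hidden particles in setting (B) at a small constant error rate. (3) Real detectors make correlated errors, which our model covers only as background.

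## Appendix A: Proofs of Proposition 6 and Theorem 4

Fix an explanation and put $\kappa=kd$. We assume throughout that $\kappa$ is below a sufficiently small absolute constant.

Write a matrix as $X=X^=+X^\times$, where $X^=$ keeps the entries with $s\sim t$ and $X^\times$ keeps the others. Call $X$ **inner** if $X=X^=$ and **outer** if $X=X^\times$. Call a polynomial allowed, or forbidden, if all its monomials are. Lemma 3 has two consequences.

- If $X$ is inner, then $P\mapsto P\circ X$ and $D_X$ preserve the span of the events of each type.
- If $X$ is outer and $P$ is allowed, then $D_XP$ is forbidden.

**Lemma 9** *In both settings,*

$$\|X\|_\infty\le\|X\|,\quad \|XY\|\le\|X\|\|Y\|,\quad \|X\|=\max(\|X^=\|,\|X^\times\|),\quad \|M-I\|\le d.$$

*Proof.* The third property is immediate from the definitions. In setting (B), the others follow from $2\|X\|_\infty\le\|X\|\le4\|X\|_\infty$ and $\|M-I\|\le4\delta$.

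In setting (A), read inequalities and absolute values of matrices entrywise. The row sums of $V$ are at most 1, so those of $W$ are less than 2. This gives the first property. Next,

$$\sum_{a+b=j}\frac1{a^2b^2}=\frac1{j^2}\sum_{a+b=j}\Big(\frac1a+\frac1b\Big)^2\le\frac7{j^2},$$

so $W^2\le7\sum_{j\ge1}V^j/j^2$. The terms with $j>3N$ contribute at most $1/(3N)$ to each entry of this series, and each entry of $W$ is at least $1/(3N)$. Hence $W^2\le14W$, which gives the second property. The fourth follows from $|M-I|\le U+\delta I\le3\delta W$. ∎

The next lemma separates the harmless part of the remaining error from the harmful part.

**Lemma 10** *Let $\|Z\|\le4d$. Then $M(I+Z)=Be^X$, where $B$ is inner, $X$ is outer, and*

$$\|B-I\|=O(d),\qquad\|X\|\le7d,\qquad\|Z^\times-X\|\le2d.$$

*Moreover, put $J=F_0\circ(M(I+Z))$, $P=F_0\circ B$ and $\rho=\rho(Z)$. Then $P$ is allowed, and*

$$J=P+D_XP+O(\kappa\rho),\qquad |J-P|=O(\rho).\tag{3}$$

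*Proof.* Write $M(I+Z)=I+E$. Then $E=(M-I)+Z+(M-I)Z$, so $\|E\|\le6d$. We have

$$(I+E)e^{-X}=I+E-X+\Psi(X),\qquad \Psi(X)=(e^{-X}-I+X)+E(e^{-X}-I).$$

On the ball $\|X\|\le7d$, the map $\Psi$ has norm $O(d^2)$ and Lipschitz constant $O(d)$. So $X\mapsto E^\times+\Psi(X)^\times$ is a contraction of the set of outer matrices in this ball into itself. At its fixed point, $B=(I+E)e^{-X}$ is inner and $\|B-I\|=O(d)$. Also $X-Z^\times$ differs from $(M-I)^\times$ by a matrix of norm $O(d^2)$, so $\|Z^\times-X\|\le2d$.

The polynomial $P$ is allowed because $B$ is inner. By (1), $J=\sum_jD_X^jP/j!$. By (2), $|D_X^jP|\le(7\kappa)^{j-1}|D_XP|$ for $j\ge1$. Hence

$$J=P+D_XP+O(\kappa|D_XP|).$$

Since $D_XP$ is forbidden, $\rho\ge|D_XP|/2$. Both estimates in (3) follow. ∎

The remainder in (3) is proportional to the current forbidden weight $\rho$, however large $X$ is in comparison. This is why no condition number appears.

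The algorithm examines only the events in $C^+$. The next lemma shows that these suffice.

**Lemma 11** *With $P$ as in Lemma 10, every matrix $Y$ satisfies $|D_YP|\le2|D_YP|_{C^+}$.*

*Proof.* By (1), $D_YP=Q\circ B$ with $Q=D_{BYB^{-1}}F_0$. Since $F_0$ is supported on $C$, the polynomial $Q$ is supported on $C^+$. By (2), $|Q\circ B-Q|=O(\kappa|Q|)$. So $D_YP$ has total weight at most $(1+O(\kappa))|Q|$, and weight at least $(1-O(\kappa))|Q|$ on $C^+$. ∎

**Proof of Proposition 6.** Every feasible $Y$ has $\|Y\|\le6d$. Before rounding,

$$Z'=(1-\varepsilon)Z+\varepsilon(Z+Y)+\varepsilon ZY.$$

This has norm at most $4d-2d\varepsilon+24d^2\varepsilon\le4d-d\varepsilon$. After rounding, $\|Z'\|\le4d$. This bound does not depend on the accuracy of the estimates.

We next compare the corrected data with $J$. Every event satisfies $(F\circ M)(x)\ge(1-\delta)^kF(x)\ge F(x)/2$. The at most $m$ true events outside $C$ have total probability at most $\varepsilon$ under $G$, hence at most $2\varepsilon$ under $F\circ M$. Therefore $|F-F_0|\le4\varepsilon$, and by (2),

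$$|G\circ(I+Z)-J|=O(\varepsilon).\tag{4}$$

The coefficients of $D_YJ$ on $C^+$ depend only on the coefficients of $J$ on $C^{++}$. So for every feasible $Y$, the objective of the linear program equals $|J+D_YJ|_{C^+}+O(\varepsilon)$.

By (2) and (3),

$$J+D_YJ=\big(P+D_{Y^=}P\big)+D_{X+Y^\times}P+O(\kappa\rho).\tag{5}$$

The first term on the right is allowed and the second is forbidden. Their supports are disjoint, so the objective equals

$$|P+D_{Y^=}P|_{C^+}+|D_{X+Y^\times}P|_{C^+}+O(\kappa\rho+\varepsilon).\tag{6}$$

Now let $Y$ be the minimizer, and compare it with $Y^*=Y^=-X$. By Lemmas 9 and 10,

$$\|Z+Y^*\|=\max\big(\|(Z+Y)^=\|,\ \|Z^\times-X\|\big)\le2d,$$

so $Y^*$ is feasible. The first term of (6) is the same for $Y$ and $Y^*$, and the second vanishes for $Y^*$. Minimality therefore gives

$$|D_{X+Y^\times}P|_{C^+}=O(\kappa\rho+\varepsilon).$$

Lemma 11 extends this bound to the total weight. By (5), the forbidden weight of $J+D_YJ$ is then $O(\kappa\rho+\varepsilon)$. For small $\kappa$, this is at most $\rho/2+O(\varepsilon)$.

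Before rounding, the update replaces $J$ by $J\circ(I+\varepsilon Y)$. Since $|J|=O(1)$, inequality (2) gives

$$J\circ(I+\varepsilon Y)=(1-\varepsilon)J+\varepsilon(J+D_YJ)+O(\varepsilon^2).$$

Rounding amounts to a further substitution $I+\Theta$ with $\|\Theta\|_\infty=O(d\varepsilon^2)$, which contributes another $O(\varepsilon^2)$. Taking forbidden weights yields

$$\rho(Z')\le(1-\varepsilon)\rho+\varepsilon\rho/2+O(\varepsilon^2).\qquad∎$$

**Proof of Theorem 4.** The run-time and the probability that sampling succeeds were established in Section 4. Suppose that it succeeds.

Initially $\rho\le1$. After $T\ge(2/\varepsilon)\ln(1/\varepsilon)$ passes, Proposition 6 gives

$$\rho\le(1-\varepsilon/2)^T+O(\varepsilon)=O(\varepsilon).$$

Let $B$ and $P$ be given by Lemma 10 for the final $Z$. By (3) and (4), there is an absolute constant $K_1$ such that

$$|G\circ(I+Z)-P|\le K_1\varepsilon,\qquad|\hat H-P|_C\le K_1\varepsilon.\tag{7}$$

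Since $B$ is inner, the part of $P$ of type $\tau$ is $P_\tau=F_{0,\tau}\circ B$, where $F_{0,\tau}$ is the part of $F_0$ of that type. By (2), there is an absolute constant $K_2$ such that

$$|P_\tau-F_{0,\tau}|\le K_2k\delta\,F(\tau).\tag{8}$$

Take $K=\max(168,4K_1,4K_2)$. Then take $c\le1/K$ small enough for all the preceding estimates. Note that $\|Z\|_\infty\le4d\le K\delta$.

*Parts 1 and 2.* The polynomial $P$ is allowed, so part 1 follows from (7). A forbidden $x\in C$ has $|\hat H(x)|\le K\varepsilon/4$, so it is not listed.

*Part 3.* Let $x$ be prominent. Since $F(x)>4\varepsilon\ge|F-F_0|$, we have $x\in C$. By (8), $P(x)\ge\frac34F(x)\ge\frac34K\varepsilon$. By (7), $\hat H(x)\ge K\varepsilon/2$, so $x$ is listed.

*Part 4.* Here $F_0=F$. By (8), the sum of $P(x)$ over the true events of type $\tau$ is at least $\frac34F(\tau)$. So one of these events has $P(x)\ge\frac34F(x)$, and it is listed as in part 3. ∎

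## Appendix B: Proof of Theorem 8

In this appendix matrices are complex and indexed by $0,\dots,n$, and $P\circ A$ applies $A$ on both sides. Put $D_X^\pm=D_X^{\rm in}\pm D_X^{\rm out}$, where the two terms act on the incoming and the outgoing variables. Let $\mathcal V^\pm(P)$ be the space of matrices $X$ whose row 0 vanishes and which satisfy $D_X^\pm P=0$. Write $\mathcal V^\pm=\mathcal V^\pm(F)$. From $[D_X,D_Y]=D_{[Y,X]}$ we obtain

$$[\mathcal V^-,\mathcal V^-]\subseteq\mathcal V^+,\qquad[\mathcal V^-,\mathcal V^+]\subseteq\mathcal V^-.$$

The conserved quantity gives a matrix $Q=\operatorname{diag}(0,q_1,\dots,q_n)\in\mathcal V^-$ with distinct diagonal entries. The map $X\mapsto[Q,[Q,X]]$ preserves $\mathcal V^-$ and is diagonalizable. Its kernel in $\mathcal V^-$ is the subspace $\mathcal T$ of diagonal matrices. Hence

$$\mathcal V^-=\mathcal T+[Q,\mathcal V^+].\tag{9}$$

Let $\Gamma$ be the algebraic group of invertible matrices $A$ that have row 0 equal to $(1,0,\dots,0)$ and satisfy $F\circ A=F$. By (1), $\Gamma$ contains $\exp(\mathcal V^+)$, and conjugation by $\Gamma$ preserves $\mathcal V^-$.

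By (9), the map $(X,T)\mapsto e^XTe^{-X}$ from $\mathcal V^+\times\mathcal T$ to $\mathcal V^-$ has surjective differential at $(0,Q)$. So the set $\{ATA^{-1}:A\in\Gamma,\ T\in\mathcal T\}$ has nonempty interior in $\mathcal V^-$. It is constructible by Chevalley's theorem, so it contains a nonempty Zariski-open set. Because of $Q$, we may shrink this open set so that all its members have distinct eigenvalues.

Let $G=F\circ M$. By (1), $\mathcal V^-(G)=M^{-1}\mathcal V^-M$. So every $Y$ in a nonempty Zariski-open subset of $\mathcal V^-(G)$ has distinct eigenvalues and has the form $M^{-1}ATA^{-1}M$ with $A\in\Gamma$ and $T\in\mathcal T$. Let $E$ be any matrix of eigenvectors of $Y$, with the eigenvalue 0 in column 0. Then $E=M^{-1}A\Pi$, where $\Pi$ rescales the variables and permutes the particles. Consequently

$$G\circ E=F\circ(A\Pi)=F\circ\Pi.$$

The monomials of $G\circ E$ are therefore the true events, up to a renaming of the particles. If two pairs $(F,M)$ in the class produce the same $G$, their open subsets of $\mathcal V^-(G)$ intersect, and one matrix $E$ serves for both. ∎
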